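\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\sd}{\partial}
\newcommand{\sr}{{}^sr}
\newcommand{\HH}{\mathcal H^1}
\newcommand{\us}[1]{\overline{|\nabla #1|}{}^{\diamond}}
\newcommand{\ls}[1]{\overline{|\nabla #1|}{}^{>}}
\newcommand{\dsl}[1]{\overline{|\partial #1|}{}^{>}}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\meas}{meas}
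\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\begin{document}

\title{Error Bounds, Metric Subregularity and\\ Purely Unrectifiable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moduli of error bounds and of metric subregularity in complete metric spaces are known to be lower limits of nonlocal slopes. These formulas are shown to remain exact when all nonstationary points of an exceptional set are discarded, provided that the set is covered by a $\sigma$-compact purely unrectifiable set and a set of zero length. Among all subsets of a finite dimensional space, and among $\sigma$-compact subsets of any complete metric space, pure unrectifiability is necessary and sufficient for this. In locally compact spaces, an estimate is obtained for exceptional sets of positive length. Subdifferential and coderivative criteria in Asplund spaces are strengthened in a similar way.

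\medskip\noindent
\textbf{Keywords:} error bounds; slope; metric subregularity; Ekeland variational principle; purely unrectifiable set

\noindent
\textbf{AMS Subject Classification:} 49J52; 49J53; 28A75; 58E30
\end{abstract}

\section{Introduction}

This paper determines at which points a slope condition really has to be verified in order to establish an \emph{error bound} for a function or \emph{metric subregularity} of a set-valued mapping, with the exact constant.

Let $f:X\to\R_\infty:=\R\cup\{+\infty\}$ be a function on a metric space, $f(\bx)=0$, $f_+:=\max\{f,0\}$ and $S(f):=\{x\mid f(x)\le0\}$. An error bound at $\bx$ is an inequality $\tau d(x,S(f))\le f_+(x)$, with $\tau>0$, valid for all $x$ near $\bx$. It is usually derived from lower estimates of the \emph{local} or the \emph{nonlocal slope}:
\[
|\nabla f|(x):=\limsup_{u\to x,\,u\ne x}\frac{[f(x)-f(u)]_+}{d(u,x)},
\qquad
|\nabla f|^\diamond(x):=\sup_{u\ne x}\frac{[f(x)-f_+(u)]_+}{d(u,x)}
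\]
(the first one is zero at isolated points); see Ioffe \cite{Iof00}, Az\'e and Corvellec \cite{AzeCor04}, and Ngai and Th\'era \cite{NgaThe08}.

Kruger \cite[Theorem~4.1]{Kru15} proved, for a class of functions of two variables, that the error bound modulus equals the \emph{uniform strict slope}, a lower limit of nonlocal slopes. The corresponding formula for metric subregularity is a special case. H\"older and nonlinear versions followed in \cite{Kru15H,Kru16}. Cuong and Kruger \cite{CuoKru22} unified the theory and narrowed the set of points to be tested by means of inequalities between function values and distances. In these criteria, a positive lower bound on the slope is prescribed at \emph{every} point of the remaining region.

Suppose that such a bound is available only outside a set $E$, while on $E$ one merely knows that the local slope does not vanish. The function $f(s,t)=s^2+|t|$ on $\R^2$ shows that this need not suffice. Its slope is at least $1$ off the line $t=0$ and is positive on this line away from the origin, yet there is no error bound at the origin. We show that, in finite dimensions, this phenomenon always requires a piece of a rectifiable curve. The results are as follows.
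\begin{itemize}
\item Under exactly the assumptions of \cite[Theorem~4.1]{Kru15}, its equality persists when all nonstationary points over a \emph{thin} set $E$, defined below, are omitted (Theorem~\ref{main}). The case $E=\emptyset$ gives the original theorem.
\item The sets with this property are precisely the purely unrectifiable ones, provided that either the set is $\sigma$-compact or the spaces are locally compact (Corollary~\ref{char}). Without compactness the characterization fails (Example~\ref{erdos}), and we do not offer a substitute for it.
\item In locally compact spaces, $E$ may have positive length, and the loss in the modulus is controlled by its relative length (Theorem~\ref{quant}). This gives local slope criteria which apply where those of \cite{Kru15} do not (Example~\ref{gain}).
\item In Asplund spaces, $\sigma$-compact purely unrectifiable sets, even dense ones, can be treated in the same way in dual criteria (Proposition~\ref{dualeq} and Corollary~\ref{coder}).
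\end{itemize}

Here are the geometric notions involved. A \emph{curve fragment} is a bi-Lipschitz image of a compact subset of $\R$ of positive measure. A set is \emph{purely unrectifiable} if it contains no curve fragment. We call a set \emph{thin} if it lies in the union of a $\sigma$-compact purely unrectifiable set and a set of zero one-dimensional Hausdorff measure $\HH$. A countable union of compact purely unrectifiable sets is purely unrectifiable, because a fragment in the union would meet one of them in a fragment. Thin sets can be large. The von Koch curve is thin, and so is $C^n\subset\R^n$ for every compact null set $C\subset\R$. Hence a thin subset of $\R^n$ can be dense and have Hausdorff dimension $n$.

Exceptional sets are classical in monotonicity theorems on the real line \cite{Sak37}. The geometric results closest to ours are due to Bate \cite[Lemma~3.4]{Bat20} and to Aliaga, Gartland, Petitjean and Proch\'azka \cite[Theorem~A]{AGPP}: a compact space is purely unrectifiable if and only if its locally flat Lipschitz functions separate points uniformly. Section~\ref{S2} adapts their ideas. Drusvyatskiy, Ioffe and Lewis \cite{DIL} construct rectifiable descent curves under compactness assumptions when the slope is bounded away from zero. Salas, Tapia-Garc\'ia and Venegas \cite[Section~1.1]{STV} observe that every Lipschitz function on a snowflaked interval has zero slope on a dense set. Changes of metric, of a different kind, were used for error bounds by Corvellec and Motreanu \cite{CorMot08}.

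The notation follows \cite{Kru15}. Closed balls are denoted by $B_r(x)$ and Lebesgue measure by $\meas$. Products of normed spaces carry the maximum norm, and their duals the sum norm. The symbols $\sd h$ and $N_\Omega$ stand for the Fr\'echet subdifferential and normal cone, and $x^*\in D^*F(x,y)(y^*)$ means that $(x^*,-y^*)\in N_{\gph F}(x,y)$. Three known tools will be needed.

\begin{lemma}[Ekeland \cite{Eke74}]\label{evp}
Let $X$ be complete, $h:X\to\R_\infty$ lower semicontinuous and bounded below, $\ga,\la>0$, and $h(z)<\inf h+\ga\la$. Then some $x\in X$ satisfies $d(x,z)<\la$, $h(x)\le h(z)$, and $h(u)+\ga d(u,x)\ge h(x)$ for all $u\in X$.
\end{lemma}

\begin{lemma}[Fuzzy sum rule \cite{Fab89}]\label{fuzzy}
Let $z$ be a local minimizer of $h_1+h_2$ on an Asplund space, where $h_1$ is Lipschitz, and $h_2$ is finite at $z$ and lower semicontinuous near $z$. For every $\eps>0$ there are $z_i\in B_\eps(z)$ and $z_i^*\in\sd h_i(z_i)$, $i=1,2$, with $\|z_1^*+z_2^*\|\le\eps$.
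\end{lemma}

\begin{lemma}[Kirchheim \cite{Kir94}; see {\cite[Lemma~1.11]{AGPP}}]\label{kirch}
If a Lipschitz image of a compact subset of $\R$ in a metric space has positive measure $\HH$, then it contains a curve fragment.
\end{lemma}

Section~\ref{S2} establishes a variational principle with an exceptional set. Section~\ref{S3} introduces the reduced primal and subdifferential slopes and proves a density theorem for subgradients. The main theorem, its converse and the error bound criteria are in Section~\ref{S4}. Section~\ref{S5} deals with set-valued mappings.

\section{Thin Sets and Slopes}\label{S2}

In this section we replace the metric by a uniformly close one which is infinitesimally zero on a given thin set. The first lemma halves the metric near the set. Its compactness argument is a discrete version of \cite[Lemma~2.5]{AGPP}.

\begin{lemma}\label{half}
Let $(X,d)$ be a bounded metric space, $K\subset X$ compact and purely unrectifiable, $N\subset X$ with $\HH(N)=0$, and $\eps>0$. There is a metric $d'$ on $X$ such that
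\[
\max\{d/2,\ d-\eps\}\le d'\le d,
\]
and every point of $K\cup N$ has a neighbourhood on which $d'=d/2$.
\end{lemma}

\begin{proof}
Let $R>\diam X$. A \emph{chain} is a finite sequence $x_0,\dots,x_m$ in $X$, and its length is $\sum_id(x_{i-1},x_i)$. Denote by $I_i$ the closed interval with endpoints $d(x_{i-1},x_0)$ and $d(x_i,x_0)$. These intervals cover $[0,d(x_m,x_0)]$, and $\meas I_i\le d(x_{i-1},x_i)$. Call $i$ a \emph{$\de$-step} if $x_{i-1}$ and $x_i$ belong to an open ball of radius $\de$ centred at some $p_i\in K$.

We claim that there is a $\de>0$ such that, for every chain of length at most $2R$, the union of the intervals $I_i$ over its $\de$-steps has measure at most $\eps/2$. Otherwise, for each $k$, take a chain violating this with $\de=1/k$. Let $t_i$ be the length of its part $x_0,\dots,x_i$, and put
\[
G_k:=\{(t_i,p_i,d(x_i,x_0))\mid i\text{ is a }(1/k)\text{-step}\}\subset[0,2R]\times K\times[0,R].
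\]
Any two elements $(t,p,a)$ and $(t',p',a')$ of $G_k$ satisfy
\[
d(p,p')\le|t-t'|+2/k,\qquad |a-a'|\le d(p,p')+2/k.
\]
Along a subsequence, $G_k$ converges in the Hausdorff metric to a compact set $G$, on which these inequalities hold without the term $2/k$. Let $T$, $P$ and $A$ be the three projections of $G$. Then $P\subset K$ is a Lipschitz image of $T$, so $\HH(P)=0$ by Lemma~\ref{kirch}. Since $A$ is a Lipschitz image of $P$, it is a compact null set. Choose a neighbourhood of $A$ of measure less than $\eps/2$. For large $k$ in the subsequence, it contains the intervals $I_i$ of all $(1/k)$-steps, because each of them is shorter than $2/k$ and has an endpoint in the third projection of $G_k$. This contradiction proves the claim.

Cover $N$ by open sets $U_j$ with $\sum_j\diam U_j<\eps/2$. Call a step \emph{cheap} if it is a $\de$-step or both its ends lie in one set $U_j$. Let a cheap step cost half of its length and any other step its full length. Define $d'(x,u)$ as the infimum of the costs of chains from $x$ to $u$. This is a metric with $d/2\le d'\le d$. It equals $d/2$ on each $U_j$ and on each open $\de$-ball centred in $K$.

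A chain of cost at most $R$ has length at most $2R$. The intervals of its steps inside $U_j$ all lie in one interval of length at most $\diam U_j$. Together with the claim, this shows that the intervals of its cheap steps cover a set of measure at most $\eps$. The remaining intervals have total length not exceeding the cost. So the cost is at least $d(x_m,x_0)-\eps$. For chains of cost greater than $R$ this is trivial. Hence $d'\ge d-\eps$.
\end{proof}

Next we iterate the lemma. An iteration of this kind, for functions on a compact space, appears in \cite[Proposition~6.15]{Flo24}.

\begin{proposition}\label{flat}
Let $E$ be a thin subset of a metric space $(X,d)$ and $R,\eps>0$. There is a metric $D$ on $X$, uniformly equivalent to $d$, such that
\begin{enumerate}
\item $\min\{d,R\}-\eps\le D\le d$;
\item $D(u,x)=o(d(u,x))$ as $u\to x$, for every $x\in E$.
\end{enumerate}
\end{proposition}

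\begin{proof}
Let $E\subset N\cup\bigcup_{n\ge1}K_n$, where $\HH(N)=0$ and the compact purely unrectifiable sets $K_n$ increase. These properties of $N$ and $K_n$ hold also for $d_0:=\min\{d,R\}$ and for every metric bi-Lipschitz equivalent to $d_0$. Obtain $d_n$ from $d_{n-1}$ by Lemma~\ref{half} with $K_n$, $N$ and $4^{-n}\eps$. The sequence $(d_n)$ decreases to a pseudometric $D\le d$, and
\[
D\ge d_n-4^{-n}\eps\ge2^{-n}d_0-4^{-n}\eps,\qquad n=0,1,\dots
\]
The case $n=0$ gives (i). Moreover, $d_0\le2^nD+2^{-n}\eps$ for all $n$, so $D$ is a metric uniformly equivalent to $d$. If $x\in K_n\cup N$ and $m\ge n$, then $D\le d_m=2^{n-1-m}d_{n-1}\le2^{n-1-m}d$ on a neighbourhood of $x$. This proves (ii).
\end{proof}

For metric spaces $X$ and $Y$ and $\rho>0$, we use the metric
\[
d_\rho((x,y),(u,v)):=\max\{d(x,u),\rho d(y,v)\}.
\]

\begin{theorem}\label{vp}
Let $X$ and $Y$ be complete, $E\subset X$ thin, and $h:X\times Y\to\R_\infty$ lower semicontinuous and bounded below. Suppose $\ga,\la,\sigma>0$ and $h(z,w)<\inf h+\ga\la$. Then there is a point $(x,y)$ such that
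\begin{enumerate}
\item $d_\sigma((x,y),(z,w))<\la$ and $h(x,y)\le h(z,w)$;
\item $h(u,v)+\ga d_\sigma((u,v),(x,y))\ge h(x,y)$ for all $(u,v)\in X\times Y$;
\item if $x\in E$, then for every $\eps>0$ there is a neighbourhood $U$ of $x$ such that
\[
h(u,v)+\eps d(u,x)+\ga\sigma d(v,y)\ge h(x,y)\quad\text{for all }u\in U,\ v\in Y.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\la'\in(0,\la)$ with $h(z,w)<\inf h+\ga\la'$. Take $D$ from Proposition~\ref{flat} with $\min\{d,\la\}-(\la-\la')\le D\le d$. The metric $\max\{D(x,u),\sigma d(y,v)\}$ on $X\times Y$ is complete and induces the product topology. Lemma~\ref{evp} gives a point $(x,y)$ with $D(x,z)<\la'$, $\sigma d(y,w)<\la'$, $h(x,y)\le h(z,w)$, and
\[
h(u,v)+\ga\max\{D(u,x),\sigma d(v,y)\}\ge h(x,y)\quad\text{for all }(u,v).
\]
Then $\min\{d(x,z),\la\}<\la$, which yields (i). Assertion (ii) follows from $D\le d$, and (iii) from Proposition~\ref{flat}(ii).
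\end{proof}

When $Y$ is a singleton, Theorem~\ref{vp} is Lemma~\ref{evp} with one more conclusion: \emph{either $x\notin E$ or $|\nabla h|(x)=0$}.

\begin{remark}
The additional conclusion is compatible with the restrictions on test points in \cite{CuoKru22}. Let $f$ be lower semicontinuous on a complete space, $0<f(z)<\tau'd(z,S(f))<\infty$, $\tau'<\tau$, and $\alpha\in(0,1]$. Apply Theorem~\ref{vp} to $f_+$ with $\ga=\tau'/\alpha$ and $\la=\alpha d(z,S(f))$. We get a point $x$ with
\[
0<f(x)\le f(z),\quad d(x,z)<\alpha d(z,S(f)),\quad \alpha f(x)<\tau d(x,S(f)),\quad \alpha|\nabla f|^\diamond(x)<\tau,
\]
and with $x\notin E$ or $|\nabla f|(x)=0$. Thus the primal conditions of \cite[Proposition~3.1(i)]{CuoKru22} need not be checked at points of a thin set where the local slope is positive.
\end{remark}

\section{Reduced Slopes for Functions of Two Variables}\label{S3}

We work in the setting of \cite{Kru15}: $X$ and $Y$ are metric spaces, $f:X\times Y\to\R_\infty$, $f(\bx,\by)=0$, and
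\begin{itemize}
\item[(P1)] $f(x,y)>0$ whenever $y\ne\by$;
\item[(P2)] $\liminf_{f(x,y)\downarrow0}f(x,y)/d(y,\by)>0$.
\end{itemize}
These conditions provide constants $\beta,c>0$ such that
\begin{equation}\label{minor}
f_+(x,y)\ge\min\{\beta,\,c\,d(y,\by)\}\quad\text{for all }(x,y).
\end{equation}
Functions of one variable correspond to a singleton $Y$.

\subsection{Error bounds}
Put $S(f):=\{x\mid f(x,\by)\le0\}$. The \emph{error bound modulus} is
\[
\Er f(\bx,\by):=\liminf_{x\to\bx,\ f(x,y)>0}\frac{f(x,y)}{d(x,S(f))}.
\]
It is the supremum of those $\tau\ge0$ for which $\tau d(x,S(f))\le f_+(x,y)$ for all $x$ near $\bx$ and all $y$. If it is positive, $f$ has an error bound at $(\bx,\by)$. Throughout, $\inf\emptyset=+\infty$.

\subsection{Primal space slopes}
At points where $f$ is finite, the nonlocal and local $\rho$-slopes are
\begin{gather*}
|\nabla f|^\diamond_\rho(x,y):=\sup_{(u,v)\ne(x,y)}\frac{[f(x,y)-f_+(u,v)]_+}{d_\rho((u,v),(x,y))},\\
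|\nabla f|_\rho(x,y):=\limsup_{\substack{(u,v)\to(x,y)\\(u,v)\ne(x,y)}}\frac{[f(x,y)-f(u,v)]_+}{d_\rho((u,v),(x,y))}.
\end{gather*}
The second does not exceed the first when $f(x,y)>0$. Taking their infima over $d(x,\bx)<\rho$, $0<f(x,y)<\rho$ and letting $\rho\downarrow0$ gives, respectively, the uniform strict slope $\us f(\bx,\by)$ and the strict outer slope $\ls f(\bx,\by)$ of \cite{Kru15}.

We call a point $(x,y)$ with $0<f(x,y)<\infty$ \emph{$\rho$-stationary} if, for every $\eps>0$, there is a neighbourhood $U$ of $x$ such that
\[
f_+(u,v)\ge f(x,y)-\eps d(u,x)-\rho d(v,y)\quad\text{for all }u\in U,\ v\in Y.
\]
The tolerance $\rho$ concerns only the second variable. For functions of one variable, the condition means that $|\nabla f|(x)=0$. Given $E\subset X$, define
\begin{align*}
\Omega_\rho&:=\{(x,y)\mid d(x,\bx)<\rho,\ x\notin S(f),\ f(x,y)<\rho\},\\
\Omega_\rho(E)&:=\{(x,y)\in\Omega_\rho\mid x\notin E\text{ or }(x,y)\text{ is }\rho\text{-stationary}\},
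\end{align*}
and the \emph{reduced uniform strict slope} and \emph{reduced strict outer slope}
\[
\us f_E(\bx,\by):=\lim_{\rho\downarrow0}\ \inf_{\Omega_\rho(E)}|\nabla f|^\diamond_\rho,
\qquad
\ls f_E(\bx,\by):=\lim_{\rho\downarrow0}\ \inf_{\Omega_\rho(E)}|\nabla f|_\rho.
\]
Both infima are nondecreasing as $\rho\downarrow0$. By the definitions, at $(\bx,\by)$ we have
\begin{equation}\label{order}
\us f\le\us f_E,\qquad \ls f\le\ls f_E\le\us f_E.
\end{equation}

\subsection{Subdifferential slopes}
For normed spaces, the \emph{reduced strict outer subdifferential slope} is
\[
\dsl f_E(\bx,\by):=\lim_{\rho\downarrow0}\ \inf\left\{\|x^*\|\ \middle|\
\begin{array}{l}
(x^*,y^*)\in\sd f(x,y),\ \|x-\bx\|<\rho,\ 0<f(x,y)<\rho,\\
\|y^*\|<\rho,\ \text{and either }x\notin E\text{ or }x^*=0
\end{array}\right\}.
\]
For $E=\emptyset$ it is the constant $\dsl f(\bx,\by)$ of \cite{Kru15}.

The usual passage from slopes to subgradients moves the point slightly. If $E$ is dense, this may move it into $E$, so Theorem~\ref{vp} is not enough. The following theorem takes its place.

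\begin{theorem}\label{dens}
Let $X$ and $Y$ be Asplund and $E\subset X$ be $\sigma$-compact and purely unrectifiable. Suppose $h:X\times Y\to\R_\infty$ is lower semicontinuous near $z_0$ and $(x_0^*,y_0^*)\in\sd h(z_0)$. For every $\eps>0$ there are $z=(x,y)$ and $(x^*,y^*)\in\sd h(z)$ such that
\[
\|z-z_0\|<\eps,\quad|h(z)-h(z_0)|<\eps,\quad\|x^*\|<\|x_0^*\|+\eps,\quad\|y^*-y_0^*\|<\eps,
\]
and either $x\notin E$ or $x^*=0$.
\end{theorem}

The proof repeats a step which either leaves a given compact set or shortens $x^*$.

\begin{lemma}\label{step}
Let $X$ and $Y$ be Asplund, $K\subset X$ compact and purely unrectifiable, $h$ lower semicontinuous near $z=(x,y)$, and $z^*=(x^*,y^*)\in\sd h(z)$ with $x^*\ne0$. Let $\eta\in(0,1)$, $a:=\eta\|x^*\|$, $p:=((1-\eta)x^*,y^*)$, and $b\in(0,a]$. For every sufficiently small $r>0$ and every $s>0$, there are $z'=(x',y')$ and $z'^*\in\sd h(z')$ such that
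\begin{enumerate}
\item $\|z'-z\|<s$, $|h(z')-h(z)|<s$, and $\|z'^*-z^*\|\le7a$;
\item $h(\zeta)\ge h(z')+\langle z^*,\zeta-z'\rangle-8a\|\zeta-z'\|$ for all $\zeta\in B_r(z)$;
\item either $x'\notin K$ or $\|z'^*-p\|\le3b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q(\zeta):=h(\zeta)-h(z)-\langle p,\zeta-z\rangle$. Since $(\eta x^*,0)\in\sd q(z)$, for all small $r$ the function $q$ is lower semicontinuous on $B:=B_r(z)$ and
\begin{equation}\label{qlow}
q(u,v)\ge-2a\|u-x\|-b\|v-y\|\quad\text{on }B.
\end{equation}
For $\eps>0$, take $D$ from Proposition~\ref{flat} for the set $K$, with $R=r$. The function
\[
Q(u,v):=q(u,v)+2aD(u,x)+b\|v-y\|
\]
vanishes at $z$ and is at least $-2a\eps$ on $B$. Apply Lemma~\ref{evp} to $Q$ on $B$ with the complete metric $aD(u,u')+b\|v-v'\|$, $\ga=1$ and $\la=3a\eps$. We get $z_1=(x_1,y_1)\in B$ with $aD(x_1,x)+b\|y_1-y\|<3a\eps$ and $q(z_1)\le0$. By the triangle inequality,
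\[
q(u,v)\ge m(u,v):=q(z_1)-3aD(u,x_1)-2b\|v-y_1\|\quad\text{on }B.
\]
As $\|x_1-x\|<4\eps$, it follows with the help of \eqref{qlow} that $z_1\to z$ and $h(z_1)\to h(z)$ when $\eps\downarrow0$. Fix $\eps$ so that $\|z_1-z\|<\min\{r,s\}$ and $|h(z_1)-h(z)|<s$.

The function $m$ is $5a$-Lipschitz on $X\times Y$. Hence the Pasch--Hausdorff envelope
\[
e(\zeta):=\inf_{\zeta'\in B}\{q(\zeta')+7a\|\zeta-\zeta'\|\}
\]
is finite and $7a$-Lipschitz, $e\ge m$ everywhere, $e\le q$ on $B$, and the three functions agree at $z_1$. So $|\nabla e|(z_1)\le\kappa$, where $\kappa:=2b$ if $x_1\in K$ and $\kappa:=5a$ otherwise. Therefore $z_1$ is a local minimizer of $e+(\kappa+b/2)\|\cdot-z_1\|$. Lemma~\ref{fuzzy} yields points $z'$ in the interior of $B$, arbitrarily close to $z_1$, and $\zeta^*\in\sd e(z')$ with $\|\zeta^*\|\le\kappa+b\le6a$.

We check that $e(z')=q(z')$. Let $(\zeta_j)$ be a minimizing sequence in the definition of $e(z')$ and $t_j:=\|\zeta_j-z'\|$. If a subsequence of $(t_j)$ is bounded away from zero, then along it, for every small $t>0$,
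\[
e\bigl(z'+t(\zeta_j-z')/t_j\bigr)\le q(\zeta_j)+7a(t_j-t)\longrightarrow e(z')-7at.
\]
This contradicts $|\nabla e|(z')\le\|\zeta^*\|\le6a$. Thus $\zeta_j\to z'$, and lower semicontinuity gives $q(z')\le e(z')$, as required.

Since $q\ge e$ on $B$ with equality at $z'$, we have $z'^*:=p+\zeta^*\in\sd h(z')$, and $q(\zeta)\ge q(z')-7a\|\zeta-z'\|$ on $B$. As $\|z^*-p\|=a$, this gives (ii) and the last inequality in (i). The other two hold if $z'$ is close enough to $z_1$, because $|q(z')-q(z_1)|=|e(z')-e(z_1)|\le7a\|z'-z_1\|$. If $x_1\notin K$, we can also ensure that $x'\notin K$. If $x_1\in K$, then $\|z'^*-p\|\le3b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dens}]
Write $E=\bigcup_{k\ge0}K_k$ with increasing compact sets $K_k$. Choose $\eta\in(0,1)$ so small that $M:=\exp(14\eta)\|x_0^*\|$ satisfies $M<\|x_0^*\|+\eps$ and $14\eta M<\eps/2$.

We construct $z_k=(x_k,y_k)$ and $z_k^*=(x_k^*,y_k^*)\in\sd h(z_k)$, stopping if $x_k^*=0$. Step $k$ produces $(z_{k+1},z_{k+1}^*)$ from $(z_k,z_k^*)$ by Lemma~\ref{step} with $K=K_k$. Call it \emph{avoiding} if $x_{k+1}\notin K_k$. If $n_k$ is the number of avoiding steps before step $k$, the parameters of step $k$ are
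\[
\eta_k:=2^{-n_k}\eta,\qquad a_k:=\eta_k\|x_k^*\|,\qquad b_k:=\min\{a_k/6,\ 2^{-k}\eps/12\}.
\]
Then $r_k$ is chosen as in the lemma, and after it $s_k\le2^{-k-2}r_k$. For $k=0$ we also require that $2s_0<\eps$ and that, on a neighbourhood of $B_{2s_0}(z_0)$, $h$ is lower semicontinuous and greater than $h(z_0)-\eps$. For $k\ge1$ we require $r_k\le r_{k-1}/2$, $s_k\le s_{k-1}/2$, and, if step $k-1$ was avoiding, $2s_k<d(x_k,K_{k-1})$.

At an avoiding step, $\|x_{k+1}^*\|\le(1+7\eta_k)\|x_k^*\|$, and the numbers $\eta_k$ of such steps sum to at most $2\eta$. At any other step,
\[
\|x_{k+1}^*\|\le\|x_k^*\|-a_k/2,\qquad\|y_{k+1}^*-y_k^*\|\le3b_k.
\]
Consequently, for all $k$,
\begin{equation}\label{bounds}
\|x_k^*\|\le M,\qquad\|y_k^*-y_0^*\|\le14\eta M+\eps/2<\eps.
\end{equation}
The sum of the $a_k$ over avoiding steps is at most $2\eta M$. Over the other steps it is at most $2(\|x_0^*\|+14\eta M)$, by telescoping. Thus $\sum_ka_k<\infty$.

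If the construction stops, its last pair has all the required properties. Otherwise $z_k\to z=(x,y)$ and $z_k^*\to z^*=(x^*,y^*)$ in norm, and
\begin{equation}\label{tail}
\|z-z_k\|\le2s_k,\qquad h(z)\le h(z_k)+2s_k.
\end{equation}
The four estimates in the theorem follow from \eqref{bounds}, \eqref{tail} and the choice of $s_0$. If step $k$ is avoiding, then $x\notin K_k$ by \eqref{tail} and the choice of $s_{k+1}$. So $x\notin E$ if there are infinitely many avoiding steps. If there are finitely many, $\eta_k$ is eventually constant, and $a_k\to0$ implies $x^*=0$.

It remains to show that $z^*\in\sd h(z)$. For $\zeta\ne z$ near $z$, define $k$ by $r_{k+1}/2<\|\zeta-z\|\le r_k/2$. Then $k\to\infty$ as $\zeta\to z$, and $\zeta\in B_{r_k}(z_k)$. By Lemma~\ref{step}(ii),
\[
h(\zeta)\ge h(z_{k+1})+\langle z_k^*,\zeta-z_{k+1}\rangle-8a_k\|\zeta-z_{k+1}\|.
\]
We have $2s_{k+1}\le2^{-k-1}\|\zeta-z\|$, $a_k\to0$ and $z_k^*\to z^*$. By \eqref{tail}, the right-hand side is therefore at least $h(z)+\langle z^*,\zeta-z\rangle-o(\|\zeta-z\|)$.
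\end{proof}

\begin{proposition}\label{dualeq}
If $X$ and $Y$ are Asplund, $f_+$ is lower semicontinuous near $(\bx,\by)$, and $E$ is $\sigma$-compact and purely unrectifiable, then
\[
\dsl f_E(\bx,\by)=\dsl f(\bx,\by)=\ls f(\bx,\by).
\]
\end{proposition}

\begin{proof}
The second equality is \cite[Theorem~3.3(iii)]{Kru15}, and $\dsl f_E\ge\dsl f$ by definition. Let $\rho$ be small, $\|x-\bx\|<\rho$, $0<f(x,y)<\rho$, $(x^*,y^*)\in\sd f(x,y)$ and $\|y^*\|<\rho$. By \eqref{minor}, $(x,y)$ is close to $(\bx,\by)$, so $f$ coincides with $f_+$ and is lower semicontinuous near $(x,y)$. Theorem~\ref{dens} gives a new point and a new subgradient which satisfy the same strict inequalities and are admissible in the definition of $\dsl f_E$, with an arbitrarily small increase of $\|x^*\|$. Hence $\dsl f_E\le\dsl f$.
\end{proof}

\section{Error Bound Criteria with Exceptional Sets}\label{S4}

\subsection{Nonlocal slope characterization}
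According to \cite[Theorem~4.1]{Kru15}, one always has $\Er f(\bx,\by)\le\us f(\bx,\by)$, with equality if $X$ and $Y$ are complete and $f_+$ is lower semicontinuous near $(\bx,\by)$. Our main theorem, which implies this equality in view of \eqref{order}, is the following.

\begin{theorem}\label{main}
Let $E\subset X$.
\begin{enumerate}
\item $\Er f(\bx,\by)\le\us f_E(\bx,\by)$.
\item If $X$ and $Y$ are complete, $f_+$ is lower semicontinuous near $(\bx,\by)$, and $E$ is thin, then $\Er f(\bx,\by)=\us f_E(\bx,\by)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) follows from \eqref{order} and the inequality just quoted.

(ii) Let $\Er f(\bx,\by)<\ga<\infty$, $\rho>0$, and $\sigma:=\rho\min\{1,\ga^{-1}\}$. Let $h$ be the lower semicontinuous envelope of $f_+$. Then $0\le h\le f_+$, and $h=f_+$ on a neighbourhood $W$ of $(\bx,\by)$. Inequality \eqref{minor} holds for $h$, since its right-hand side is continuous.

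There are points $(z,w)$, with $z$ arbitrarily close to $\bx$, such that $0<f(z,w)<\ga d(z,S(f))$. Apply Theorem~\ref{vp} with $\la:=d(z,S(f))\le d(z,\bx)$. The resulting point $(x,y)$ satisfies
\[
x\notin S(f),\qquad d(x,\bx)<2d(z,\bx),\qquad\min\{\beta,c\,d(y,\by)\}\le h(x,y)<\ga d(z,\bx).
\]
If $z$ is close enough to $\bx$, then $(x,y)\in W$, $h(x,y)=f(x,y)>0$, and $(x,y)\in\Omega_\rho$. Since $f_+\ge h$ and $\sigma\le\rho$, Theorem~\ref{vp}(ii) gives $|\nabla f|^\diamond_\rho(x,y)\le\ga$. Since $\ga\sigma\le\rho$, Theorem~\ref{vp}(iii) shows that $(x,y)$ is $\rho$-stationary if $x\in E$. Thus $\inf_{\Omega_\rho(E)}|\nabla f|^\diamond_\rho\le\ga$. It remains to let $\rho\downarrow0$ and $\ga\downarrow\Er f(\bx,\by)$.
\end{proof}

\begin{remark}
The stationary points in $E$ have to be retained even if $E$ is countable. For instance, let $E=\{0,1,\frac12,\frac13,\dots\}\subset\R$, $f(x)=x^2$ on $E$ and $f=+\infty$ elsewhere. There is nothing to test outside $E$, and there is no error bound at $0$.
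\end{remark}

In locally compact spaces one can deal with arbitrary sets, without assuming measurability. For $A\subset X$, put
\[
\ell(A):=\inf\Bigl\{\sum_j\diam U_j\ \Big|\ U_1,U_2,\dots\text{ are open, }A\setminus\bigcup_jU_j\text{ is purely unrectifiable}\Bigr\}.
\]
Then $\ell(A)\le\HH(A)$, and $\ell(A)=0$ if $A$ is purely unrectifiable. Let $U(z)$ be the open ball with centre $z$ and radius $d(z,S(f))$, and
\[
\theta(E):=\limsup_{z\to\bx,\ z\notin S(f)}\frac{\ell(E\cap U(z))}{d(z,S(f))},
\]
with $\theta(E):=0$ if $\bx$ is an interior point of $S(f)$.

\begin{theorem}\label{quant}
Let $X$ and $Y$ be locally compact, $f_+$ lower semicontinuous near $(\bx,\by)$, and $E\subset X$ any set with $\theta(E)<1$. Then
\[
(1-\theta(E))\,\us f_E(\bx,\by)\le\Er f(\bx,\by)\le\us f_E(\bx,\by).
\]
In particular, $\Er f(\bx,\by)=\us f_E(\bx,\by)$ for every purely unrectifiable $E$.
\end{theorem}

\begin{proof}
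Only the first inequality needs proof. Let $0<\ga<\us f_E(\bx,\by)$. Choose $\de>0$ such that $W:=B_\de(\bx)\times B_\de(\by)$ is compact and $f_+$ is lower semicontinuous on $W$. Then $S(f)\cap B_\de(\bx)$ is closed. Choose a positive $\rho<\min\{\de,\beta,c\de\}$ such that $|\nabla f|^\diamond_\rho>\ga$ on $\Omega_\rho(E)$. By \eqref{minor}, $\Omega_\rho\subset W$. The set
\[
A_0:=\{(x,y)\in W\mid f_+(x,y)\le f_+(u,v)+\ga d_\rho((u,v),(x,y))\text{ for all }(u,v)\in X\times Y\}
\]
is compact, and $f_+$ is finite and Lipschitz on it. Hence $A:=A_0\cap\Omega_\rho$ is relatively open in $A_0$, and its projection $P$ onto $X$ is $\sigma$-compact. As $A$ does not meet $\Omega_\rho(E)$, we have $P\subset E$, and $A$ contains no $\rho$-stationary point.

Let $z\notin S(f)$ with $d(z,\bx)<\min\{\rho/2,\rho/\ga\}$, and $w\in Y$. Put $r:=d(z,S(f))>0$ and $l:=\ell(E\cap U(z))$. It suffices to prove that
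\begin{equation}\label{pointwise}
f(z,w)\ge\ga(r-l).
\end{equation}
Suppose that $f(z,w)<\ga(r-l-2\eps)$ for some $\eps>0$. Take open sets $U_j$ as in the definition of $l$, with $\sum_j\diam U_j<l+\eps$. The set $P':=(P\cap U(z))\setminus\bigcup_jU_j$ is $\sigma$-compact and purely unrectifiable. Let $D$ be given by Proposition~\ref{flat} for $P'$, $R=r$ and $\eps$. The image of $U_j$ under $D(\cdot,z)$ has diameter at most $\diam U_j$. So all these images lie in an open set $V\subset\R$ with $\meas V<l+\eps$. As in \cite[Proposition~2.8]{Ali26}, we collapse $V$ by setting
\[
g(u):=\meas\bigl([0,D(u,z)]\setminus V\bigr).
\]
The function $g$ is nonnegative and $1$-Lipschitz, $g(z)=0$, and $g\ge r-l-2\eps$ outside $U(z)$. It is locally constant on each $U_j$, and $|g(u)-g(x)|\le D(u,x)$. Therefore
\begin{equation}\label{gflat}
|g(u)-g(x)|=o(d(u,x))\quad\text{as }u\to x,\quad\text{for every }x\in P\cap U(z).
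\end{equation}

If $f_+(u,v)+\ga g(u)\le f(z,w)$, then $u\in U(z)$ and $f(u,v)<\ga r<\rho$, so $(u,v)\in\Omega_\rho\subset W$. This nonempty level set is therefore compact, and $f_+(u,v)+\ga g(u)$ attains its minimum over $X\times Y$ at a point $(x,y)\in\Omega_\rho$ with $x\in U(z)$. Thus
\[
f_+(u,v)\ge f(x,y)-\ga|g(u)-g(x)|\quad\text{for all }(u,v).
\]
It follows that $(x,y)\in A$ and then, by \eqref{gflat}, that $(x,y)$ is $\rho$-stationary. This contradiction proves \eqref{pointwise}.
\end{proof}

\subsection{Necessity of pure unrectifiability}
A density point of a curve fragment is the standard obstruction to approximation by locally flat functions; cf.\ \cite[Proposition~2.6]{Ali26}. It is also an obstruction to the reduced criterion.

\begin{proposition}\label{nec}
If a subset $E$ of a metric space $X$ contains a curve fragment, then there are a point $\bx\in E$ and a Lipschitz function $f:X\to[0,\infty)$ such that
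\[
S(f)=\{\bx\},\qquad\Er f(\bx)=0,\qquad\us f_E(\bx)\ge1.
\]
\end{proposition}

\begin{proof}
Rescale the parameter of the fragment and move a density point to $0$. We obtain a compact set $C\subset[0,1]$ containing $0$, a map $\xi:C\to E$ and a number $L\ge1$ such that
\[
L^{-1}|s-t|\le d(\xi(s),\xi(t))\le|s-t|,\qquad\meas([0,t]\setminus C)=o(t)\ \text{ as }t\downarrow0.
\]
Put $\bx:=\xi(0)$ and
\[
\varphi(t):=t^2+\meas([0,t]\setminus C),\qquad f(x):=\min_{t\in C}\{\varphi(t)+3L\,d(x,\xi(t))\}.
\]
Then $S(f)=\{\bx\}$. Since $\varphi$ is $3$-Lipschitz on $[0,1]$, we have $f(\xi(t))=\varphi(t)=o(t)$, and so $\Er f(\bx)=0$.

If $x\notin\xi(C)$, a step to the point $\xi(t)$ at which the minimum is attained shows that $|\nabla f|^\diamond(x)\ge3L$. Let $x=\xi(t)$ with $t>0$, and $s:=\sup(C\cap[0,t))$. If $s<t$, then $\varphi(t)-\varphi(s)\ge t-s$, so $|\nabla f|^\diamond(x)\ge1$. If $s=t$, then $|\nabla f|(x)\ge2t>0$. In this case $x$ is a nonstationary point of $E$ and does not belong to $\Omega_\rho(E)$.
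\end{proof}

\begin{corollary}\label{char}
Let $X$ and $Y$ be nonempty and complete, and $E\subset X$. Suppose that $E$ is $\sigma$-compact, or that $X$ and $Y$ are locally compact. Consider all points $(\bx,\by)$ and all functions $f$ as in Section~\ref{S3} with $f_+$ lower semicontinuous near $(\bx,\by)$. The following conditions are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $E$ is purely unrectifiable;
\item[\textup{(b)}] $\Er f(\bx,\by)=\us f_E(\bx,\by)$ for all such data;
\item[\textup{(c)}] for all such data, $\us f_E(\bx,\by)>0$ implies that $f$ has an error bound at $(\bx,\by)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{main} and \ref{quant} give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. For (c)$\Rightarrow$(a), place the function from Proposition~\ref{nec} on $X\times\{\by\}$ and extend it by $+\infty$.
\end{proof}

The compactness assumptions cannot simply be replaced by closedness of $E$.

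\begin{example}\label{erdos}
Let $X=\ell_1$ and $E:=\{x\in\ell_1\mid x_i\in\{0,1/i\}\text{ for all }i\}$. This closed set is a familiar model of the complete Erd\H os space. Let $\xi:C\to E$ be $L$-Lipschitz, with $C\subset\R$ compact. Each coordinate of $\xi$ is locally constant. So its increment between points $s<t$ of $C$ is the sum of its increments over the gaps of $C$ in $(s,t)$. Summing over the coordinates gives $\|\xi(t)-\xi(s)\|\le L\meas([s,t]\setminus C)$. Hence $\xi$ is not bi-Lipschitz if $C$ has a density point, and $E$ is purely unrectifiable.

Put $f(x):=[1-\|x\|]_+^2$ on $E$ and $f:=+\infty$ elsewhere. Let $\bx\in E$ have support $\{2,4,8,\dots\}$, so that $\|\bx\|=1$. The truncations of $\bx$ show that $\Er f(\bx)=0$. Every $x\in E$ has infinitely many zero coordinates. Changing one of them from $0$ to $1/i$, with $i\to\infty$, we get $|\nabla f|(x)\ge2(1-\|x\|)>0$ whenever $\|x\|<1$. Thus $\Omega_\rho(E)=\emptyset$ and $\us f_E(\bx)=+\infty$.
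\end{example}

\subsection{Error bound criteria}
Theorems~\ref{main} and \ref{quant}, Proposition~\ref{dualeq} and inequalities \eqref{order} combine into the following list.

\begin{corollary}\label{crit}
Let $X$ and $Y$ be complete, $f_+$ lower semicontinuous near $(\bx,\by)$, $E\subset X$, and $\ga\ge0$. For the conditions
\begin{enumerate}
\item[\textup{(a)}] $\Er f(\bx,\by)>\ga$,
\item[\textup{(b)}] $\us f_E(\bx,\by)>\ga$,
\item[\textup{(c)}] $\ls f_E(\bx,\by)>\ga$,
\item[\textup{(d)}] $X$ and $Y$ are Asplund and $\dsl f_E(\bx,\by)>\ga$,
\end{enumerate}
one has:
\begin{enumerate}
\item \textup{(a)$\Rightarrow$(b)} and \textup{(c)$\Rightarrow$(b)};
\item \textup{(b)$\Rightarrow$(a)} if $E$ is thin, or if $X$ and $Y$ are locally compact and $\theta(E)=0$;
\item \textup{(d)$\Rightarrow$(c)$\Rightarrow$(a)} if $E$ is $\sigma$-compact and purely unrectifiable.
\end{enumerate}
\end{corollary}

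For $E=\emptyset$ these criteria are in \cite[Corollary~4.3]{Kru15}. With sets of positive length, condition (c) covers functions to which the local conditions there do not apply.

\begin{example}\label{gain}
In $\R$, let $S:=\{0\}\cup\{2^{-k}\mid k\ge1\}$ and $G:=\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$. Put $\omega(t):=t$ on $G$, $\omega(t):=1$ elsewhere, and
\[
f(x):=\int_0^{d(x,S)}\omega(t)\,dt,\qquad E:=\{x\mid d(x,S)\in G\},\qquad\bx:=0.
\]
The local slope is positive outside $S$ and equals $1$ outside $S\cup E$, so $\ls f_E(0)=1$. If $r=d(z,S)$, then $\ell(E\cap U(z))\le2\meas(G\cap[0,2r])=O(r^2)$. Hence $\theta(E)=0$, and Corollary~\ref{crit} gives $\Er f(0)\ge1$.

Now take $x_k=2^{-k}+t_k$ with $t_k<4^{-k}$ in the interior of $G$. Both $|\nabla f|(x_k)=t_k$ and $f(x_k)/|x_k|$ tend to $0$. So conditions (c)--(g) of \cite[Corollary~4.3]{Kru15} all fail.
\end{example}

\section{Metric Subregularity}\label{S5}

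\subsection{Definitions}
Let $F:X\rightrightarrows Y$ and $(\bx,\by)\in\gph F$. The mapping $F$ is \emph{metrically subregular} at $(\bx,\by)$ if the modulus
\[
\sr[F](\bx,\by):=\liminf_{x\to\bx,\ x\notin F^{-1}(\by)}\frac{d(\by,F(x))}{d(x,F^{-1}(\by))}
\]
is positive. As in \cite{Kru15}, put $f(x,y):=d(y,\by)$ on $\gph F$ and $f:=+\infty$ elsewhere. Then (P1) and (P2) hold, $S(f)=F^{-1}(\by)$, and $\Er f(\bx,\by)=\sr[F](\bx,\by)$. If $\gph F$ is locally closed near $(\bx,\by)$, then $f$ is lower semicontinuous there.

A point $(x,y)\in\gph F$ with $y\ne\by$ is $\rho$-stationary if, for every $\eps>0$,
\[
d(v,\by)\ge d(y,\by)-\eps d(u,x)-\rho d(v,y)\quad\text{for all }u\text{ near }x\text{ and }v\in F(u).
\]
The reduced uniform strict slope of $f$ becomes
\[
\us F_E(\bx,\by):=\lim_{\rho\downarrow0}\ \inf_{(x,y)\in\Omega_\rho(E)}\ \sup_{\substack{(u,v)\in\gph F\\(u,v)\ne(x,y)}}\frac{[d(y,\by)-d(v,\by)]_+}{d_\rho((u,v),(x,y))}.
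\]

\subsection{Criteria of metric subregularity}
Applied to this $f$, Theorems~\ref{main} and \ref{quant} give the next statement. For $E=\emptyset$, parts (i) and (ii) are \cite[Theorem~5.6]{Kru15}.

\begin{theorem}\label{sub}
Let $E\subset X$.
\begin{enumerate}
\item $\sr[F](\bx,\by)\le\us F_E(\bx,\by)$.
\item If $X$ and $Y$ are complete, $\gph F$ is locally closed near $(\bx,\by)$, and $E$ is thin, then $\sr[F](\bx,\by)=\us F_E(\bx,\by)$.
\item If $X$ and $Y$ are locally compact, $\gph F$ is locally closed near $(\bx,\by)$, and $\theta(E)<1$, then $\sr[F](\bx,\by)\ge(1-\theta(E))\,\us F_E(\bx,\by)$.
\end{enumerate}
\end{theorem}

In the dual criterion, the uniform lower bound on coderivatives can be replaced, on the exceptional set, by a pointwise nondegeneracy condition.

\begin{corollary}\label{coder}
Let $X$ and $Y$ be Asplund, $\gph F$ locally closed near $(\bx,\by)$, $E\subset X$ $\sigma$-compact and purely unrectifiable, and $\ga,\rho>0$. Suppose that, whenever $(x,y)\in\gph F$, $x^*\in D^*F(x,y)(y^*)$ and
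\begin{equation}\label{open}
\begin{gathered}
\|x-\bx\|<\rho,\quad\|y-\by\|<\rho,\quad x\notin F^{-1}(\by),\\
\|y^*\|<1+\rho,\quad\langle y^*,y-\by\rangle>(1-\rho)\|y-\by\|,
\end{gathered}
\end{equation}
one has
\[
\|x^*\|\ge\ga\ \text{ if }x\notin E,\qquad\qquad x^*\ne0\ \text{ if }x\in E.
\]
Then $\sr[F](\bx,\by)\ge\ga$.
\end{corollary}

\begin{proof}
Decreasing $\rho$, we may assume that $\gph F\cap B_\rho(\bx,\by)$ is closed. Conditions \eqref{open} are then stable under small perturbations of $(x,y,y^*)$.

Suppose $\sr[F](\bx,\by)<\ga'<\ga$, and fix $\sigma\in(0,\rho)$ with $\ga'\sigma<\rho$. Theorem~\ref{sub}(ii) with the empty exceptional set gives a point $(x_0,y_0)\in\Omega_\sigma$ which minimizes over $\gph F$ the convex Lipschitz function
\[
(u,v)\mapsto\|v-\by\|+\ga'\max\{\|u-x_0\|,\sigma\|v-y_0\|\}.
\]
Note that $y_0\ne\by$. For small $\eps>0$, Lemma~\ref{fuzzy} and the convex sum rule provide $(x,y)\in\gph F\cap B_\eps(x_0,y_0)$, $v\in B_\eps(y_0)$, a unit functional $j$ with $\langle j,v-\by\rangle=\|v-\by\|$, and $x^*\in D^*F(x,y)(y^*)$ such that
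\[
\|x^*\|\le\ga'+\eps,\qquad\|y^*-j\|\le\ga'\sigma+\eps.
\]
Hence $\langle y^*,y-\by\rangle\ge(1-\ga'\sigma-\eps)\|y-\by\|-4\eps$. For $\eps$ small enough, \eqref{open} holds and $\|x^*\|<\ga$.

Apply Theorem~\ref{dens} to the indicator function of $\gph F$ and its subgradient $(x^*,-y^*)$. This preserves \eqref{open} and the inequality $\|x^*\|<\ga$, and ensures in addition that $x\notin E$ or $x^*=0$. Either case contradicts the assumption.
\end{proof}

For $E=\emptyset$, Corollary~\ref{coder} is a criterion of the type established by Ioffe and Outrata \cite{IofOut08} and by Zheng and Ng \cite{ZheNg10}.

\end{document}
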